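\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\WW}{\textup{W$^2$}}
\newcommand{\neck}{\operatorname{neck}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\WW: Minimax Hamming Error for Active Learning on General Graphs with Application to Nonparametric Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the binary labels of a graph can be predicted from $q$ adaptively chosen queries, when $q$ may be far smaller than the boundary between the classes. We give a polynomial time algorithm, \WW, that performs a random walk along the unknown boundary, and we bound its Hamming error for every graph and every labeling. The bound determines the minimax error in terms of the isoperimetric profile of the classes, up to logarithmic factors in the error and the budget. If the classes have isoperimetric dimension $d$ and the cut has bounded normalized size, the rate is $q^{-1/(d-1)}$ for $d\ge2$ and $q^{-d/(2d-2)}$ for $1<d<2$, whereas no non-adaptive method beats $q^{-1/d}$. Thus the gain from active learning that is known in Euclidean space needs no geometry beyond isoperimetry when $d\geq 2$, and a different rate takes over below dimension two. As an application, \WW{} attains the optimal exponent for a class of noisy nonparametric classification problems when it is run on a neighborhood graph of the data.
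\end{abstract}

\section{Introduction}
This paper is about predicting the labels of the vertices of a known graph from a small number of label queries. Dasarathy, Nowak and Zhu \cite{DNZ} showed that their algorithm S$^2$ recovers a labeling exactly, at a cost proportional (up to a logarithm) to the number of vertices on the boundary between the classes. That number can be large. In one of their experiments it is 290 out of 400 vertices, and in a neighborhood graph it grows polynomially with the amount of unlabeled data. With a smaller budget, the quantity of interest is the \emph{Hamming error}, the fraction of vertices that are predicted wrongly. They point out that their analysis does not address this error, and that no characterization of it was known beyond trees. We give such a characterization for adaptive learning on general graphs. Our contributions are as follows.
\begin{itemize}
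\item {\bf An algorithm that does not trace the boundary.} \WW, short for \emph{wall walk}, represents the boundary at all scales at once, as a set of nodes in a random tree, and runs a reversible Markov chain on this unknown set. A step of the chain costs $O(\log n)$ queries on an $n$-vertex graph. The algorithm needs no information about the labeling.
\item {\bf A Hamming error bound for every labeled graph.} We introduce the \emph{pocket mass} of a labeling, which measures how much of the graph is attached to its own class only through narrow necks. Theorem~\ref{thm.main} bounds the error of \WW{} by the pocket mass. It assumes nothing about degrees, geometry, or clustering of the cut.
\item {\bf The minimax rate.} For classes with a given isoperimetric profile, Theorems~\ref{thm.upper} and~\ref{thm.lower} give matching upper and lower bounds. In isoperimetric dimension $d$ the exponent is $\min\{1,d/2\}/(d-1)$, against at most $1/d$ for non-adaptive methods. The change at $d=2$ occurs because a boundary can be hidden so well that no algorithm explores it much faster than a random walk.
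\item {\bf An application to nonparametric learning.} Theorem~\ref{thm.np} obtains the exponent $1/(d-1)$ for $d$-dimensional data in an arbitrary metric space, with a single noisy label available at each point.
\end{itemize}

\subsection{Related Work}
Existing guarantees for general graphs are mainly of two kinds. The first concerns adaptive algorithms that find the cut. This line starts with Afshani et al.\ \cite{Afshani} and S$^2$ \cite{DNZ}, and has been extended to weighted graphs \cite{EnGad}, hypergraphs \cite{HS2} and imbalanced data \cite{Galaxy}. One may ignore small components in these results, but the boundaries of the large ones are paid for in full. Fewer queries are known to suffice when the classes are geodesically convex \cite{TG}.

The second kind bounds the Hamming error of a query set that is chosen in advance. Guillory and Bilmes \cite{GB} gave such a bound in terms of the cut-size, and Cesa-Bianchi et al.\ \cite{CGVZ} found near optimal query sets on trees. For general graphs, algorithms were recently obtained by Cohen-Addad, Lattanzi and Meierhans \cite{CLM} and, through tree cut sparsifiers, by John, Meierhans and Probst Gutenberg \cite{JMP}. These methods are non-adaptive, so Theorem~\ref{thm.lower}(b) applies to all of them, and \WW{} improves on their worst-case error by a power of $q$ on our classes. This is consistent with the observation in \cite{CGVZ} that adaptivity is of little use when only the cut-size is bounded, since the adversary can then scatter small isolated components.

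Hierarchical clusterings were used for active learning by Dasgupta and Hsu \cite{DH}, and vertex expansion appears in recent work on learning corrupted graphs \cite{Bressan}. The exponent $1/(d-1)$ is due to Castro and Nowak \cite{CN} for Lipschitz boundary fragments in $[0,1]^d$, and is derived in \cite{DNZ} by running S$^2$ on a lattice whose resolution is matched to the budget. On a general graph no such lattice is available.

We borrow several tools. The random tree is R\"acke's \cite{Racke}. Our chain plays the role of the ``meta graph'' of cut-edges in \cite{DNZ}, and rests on a parity argument like those used to prove that cut-sets are connected \cite{BB,Timar}. Level sets of potentials were used to relate resistance to cuts in \cite{BK,AALO}. Our covering lemma combines this idea with sweeps of a resolvent, as in \cite{ACL}, and an eigenvalue count in the spirit of \cite{LY}. The lower bound uses the method of exposing a random graph gradually, as in \cite{GR,Childs}.

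\section{Preliminaries and Problem Setup}
Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices, and let $f:V\to\{-1,+1\}$ be a labeling. Its \emph{cut-set} is $C=\{\{u,v\}\in E: f(u)\ne f(v)\}$, and we put $c=\max\{|C|,1\}$. The \emph{mass} of $S\subseteq V$ is $\mu(S)=|S|/n$, and $e(S,S')$ is the number of edges between disjoint sets $S$ and $S'$. An algorithm is given $G$, asks for values $f(v)$, and outputs a labeling $\hat f$. Its Hamming error is $\err(\hat f)=\mu\{v:\hat f(v)\neq f(v)\}$. It is \emph{non-adaptive} if it selects all its queries before seeing any answer. Algorithms may be randomized. We take the answers to be exact, since independent noise can be removed by repeating queries \cite[Proposition 1]{DNZ}. Section~\ref{sec.np} treats a setting in which repetition is impossible.

A \emph{hierarchy} of depth $h$ is a rooted tree whose leaves are the vertices of $G$ and all lie at depth $h$. Every node counts as its own ancestor. For a node $t$, let $V_t$ be the set of leaves that have $t$ as an ancestor, and let $E_t$ be the set of edges of $G$ with exactly one end in $V_t$. Each node also carries a \emph{representative} $\pi(t)\in V_t$. A non-root node $t$ is a \emph{switch} if its representative and that of its parent have different labels. Writing $Z$ for the set of switches, we have
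\begin{equation}\label{eq.parity}
f(v)=f(\pi(\mathrm{root}))\cdot(-1)^{|\{t\in Z\,:\,v\in V_t\}|}.
\end{equation}

\begin{lemma}[R\"acke \cite{Racke}]\label{lem.tree}
Given $G$, one can sample in polynomial time a hierarchy of depth $h=O(\log n)$ such that, for every labeling $f$,
$\;\mathbb{E}\sum_{t\in Z}|E_t|\le A_0|C|$, where $A_0=O(\log n)$.
\end{lemma}
Because we need the bound on the depth, Appendix~\ref{app.tree} repeats R\"acke's short argument.

\section{The \WW{} Algorithm}
By \eqref{eq.parity}, learning $f$ amounts to finding the switches. There are too many to find them all, so we look for the ones that matter. The following observation lets us pass from one switch to another.

Let $e=\{u,v\}\in E$. The nodes $t$ with $e\in E_t$ are the nodes on the tree path from $u$ to $v$, other than its highest node. If $e\notin C$, the labels of the representatives along this path change an even number of times, so an even number of these nodes are switches. Pair the first with the second, the third with the fourth, and so on. Two paired switches are called \emph{$e$-partners}. The pairing does not depend on the direction of the path, and $2h+1$ queries determine it.

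\WW{} (Algorithm~\ref{alg.main}) walks from partner to partner. It uses one extra state $\sigma$, from which it looks for a switch by random sampling. A parameter $\theta$ sets the balance between sampling and walking. The right value is $\theta\approx c$, and since $c$ is unknown all powers of two are tried. We set
\[
A=24A_0+4h,\qquad \ell=1+\ln(nh),\qquad \tau=\lceil128\,\ell^2A^2q\rceil .
\]

\begin{algorithm}[ht]
\caption{\WW: Wall Walk}\label{alg.main}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, budget parameter $q\ge1$, confidence parameter $\delta\in(0,1/2]$
\FOR{$i=1,\dots,\lceil32\ln(1/\delta)\rceil$}
\STATE Draw a hierarchy using Lemma~\ref{lem.tree}; $F\leftarrow\emptyset$
\FOR{each power of two $\theta\in[1,n^2]$}
\STATE Run $\lceil\log_2(24nh)\rceil$ independent walks from $\sigma$, each making $\tau$ calls to \textsc{step}
\STATE Add all visited switches to $F$
\ENDFOR
\STATE Group together the vertices that have the same ancestors in $F$
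\STATE Query a uniformly random member of each group; let $\hat f_i$ give its label to the group
\ENDFOR
\STATE {\bf Return} the pointwise majority of the $\hat f_i$
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Sub-routine}
\begin{algorithm}[ht]
\caption{\textsc{step}}
\begin{algorithmic}[1]
\REQUIRE Current state $t\in Z\cup\{\sigma\}$, parameter $\theta$
\IF{$t=\sigma$}
\STATE Pick a uniform $v\in V$ and a uniform non-root ancestor $t'$ of $v$
\STATE {\bf Return} $t'$ if it is a switch, and $\sigma$ otherwise
\ENDIF
\STATE With probability $\theta\mu(V_t)/(\theta\mu(V_t)+|E_t|)$, {\bf return} $\sigma$
\STATE Pick a uniform $e\in E_t$ and query the representatives on its tree path
\STATE {\bf Return} $t$ if $e\in C$, and the $e$-partner of $t$ otherwise
\end{algorithmic}
\end{algorithm}

The stationary probability of a switch $t$ grows with $|E_t|$ and $\mu(V_t)$. The walk therefore favors the coarse features of the boundary over any individual fine one, and the resolution it reaches is set by the budget.

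\section{Analysis}
We first define the quantities that govern the Hamming error. We then bound the error of \WW{} on an arbitrary labeled graph and deduce the minimax rate.

\subsection{Complexity of a Labeling at a Given Budget}
{\bf 1. Pocket Mass.} The \emph{neck} of $S\subseteq V$, written $\neck(S)$, is the number of edges of $E\setminus C$ with exactly one end in $S$. It counts the edges that tie $S$ to other vertices of the same label.

\begin{definition}\label{def.pocket}
The {\bf pocket mass} $\Pi_f(q)$ is the largest value of $\mu(\bigcup_jS_j)$ over all families of sets $S_j\subseteq V$ such that
\begin{equation}\label{eq.pocket}
\max_j\mu(S_j)\le\frac1q,\qquad \sum_j\neck(S_j)\le c,\qquad\sum_j\neck(S_j)^2\le\frac{c^2}{q}.
\end{equation}
\end{definition}
The first condition says that a pocket is small enough to escape random sampling. The second says that the necks together are no larger than the cut. The third is what adaptivity buys. It allows $q$ necks of size $c/q$, but only one of size $c/\sqrt q$.

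\medskip\noindent
{\bf 2. Isoperimetric Profile.} The usual cluster assumption says that no large part of a class is attached to the rest by a narrow neck. To quantify it, call $\Psi:[0,\infty)\to[0,\infty)$ a \emph{profile} if $\Psi(0)=0$ and $\Psi(x)/x$ is nondecreasing. A profile is nondecreasing and superadditive.

\begin{definition}\label{def.class}
The pair $(G,f)$ belongs to $\cI(\Psi,\beta)$ if $V$ can be partitioned into {\bf clusters} $V_1,\dots,V_k$, each of mass at least $\beta$ and each with a constant label, such that
\[
\mu(S)\le\Psi\big(e(S,V_i\setminus S)/c\big)\qquad\text{for all $i$ and all $S\subseteq V_i$ with }|S|\le|V_i|/2 .
\]
\end{definition}
For the main example, take any graphs of isoperimetric dimension $d>1$ as clusters, so that $e(S,V_i\setminus S)\ge a|S|^{1-1/d}$ for the sets $S$ above. Let an adversary add any $c$ edges between clusters of opposite label. The result has the profile
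\begin{equation}\label{eq.power}
\Psi_{K,d}(x)=(Kx)^{d/(d-1)},\qquad\text{where } K=\frac{c}{a\,n^{1-1/d}}
\end{equation}
is the normalized size of the cut. For a $d$-dimensional lattice cut in half, $K$ is a constant.

\subsection{The Hamming Error of \WW}
\begin{theorem}\label{thm.main}
For every graph $G$, labeling $f$, $q\ge1$ and $\delta\in(0,1/2]$, \WW{} makes $O(q\log^7n\,\log(1/\delta))$ queries, runs in time polynomial in $n$, $q$ and $\log(1/\delta)$, and with probability at least $1-\delta$ returns $\hat f$ with
\[
\err(\hat f)\le O(\log n)\cdot\Pi_f(q).
\]
The implied constants are absolute.
\end{theorem}
We make three remarks before the proof.

{\bf 1.} The cut-size enters only through the ratios $\neck(S)/c$. On a $\sqrt n\times\sqrt n$ grid cut in half, Theorem~\ref{thm.upper} below gives $\Pi_f(q)=O(1/q)$. Error $\eps$ then costs $\mathrm{polylog}(n)/\eps$ queries, while the guarantee for S$^2$ begins at order $\sqrt n$ queries.

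{\bf 2.} The theorem complements S$^2$ and does not replace it. When the classes are merely connected and exact recovery is the goal, the bound in \cite{DNZ} is the better one.

{\bf 3.} We have not optimized the logarithms or the constants, and we make no claim about practical performance.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Call one pass through the outer loop a \emph{run}. A run makes $O(\log^2n)$ walks of $\tau=O(q\log^4n)$ steps, and a step costs at most $2h+1$ queries. A group is determined by its lowest ancestor in $F$, so there are at most $|F|+1$ groups. This gives the bounds on queries and time. We now analyze the error of a single run.

\emph{The walk is reversible.} Fix the hierarchy and the power of two $\theta\in[c,2c)$. Define a weighted graph $H$ on $Z\cup\{\sigma\}$ as follows, where parallel edges add and a loop counts once in the degree.
\begin{itemize}
\item For each $e\notin C$, join each pair of $e$-partners by an edge of weight 1.
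\item For each $e\in C$, put a loop of weight 1 at each switch $t$ with $e\in E_t$.
\item Join each switch $t$ to $\sigma$ with weight $\theta\mu(V_t)$. Add a loop at $\sigma$ that brings its degree to $\theta h$.
\end{itemize}
The last step is possible because the masses $\mu(V_t)$ of all non-root nodes sum to $h$. The graph $H$ is connected, a switch $t$ has degree $|E_t|+\theta\mu(V_t)$, and \textsc{step} is exactly a step of the random walk on $H$. Write $w(\cdot,\cdot)$ for the total weight between two sets, $\vol(P)$ for the sum of the degrees in $P$, and $\cut(P)$ for the weight of the edges leaving $P$. By Lemma~\ref{lem.tree} and Markov's inequality, with probability at least $23/24$,
\begin{equation}\label{eq.vol}
\vol(H)\le\sum_{t\in Z}|E_t|+2\theta h\le Ac .
\end{equation}
Assume this from now on.

\emph{Cuts of $H$ control necks.} For $P\subseteq Z$, let $S(P)$ be the set of vertices that have an odd number of ancestors in $P$. An edge $e$ has exactly one end in $S(P)$ if and only if $e\in E_t$ for an odd number of $t\in P$. If moreover $e\notin C$, then some pair of $e$-partners has exactly one member in $P$. Also $S(P)\subseteq\bigcup_{t\in P}V_t$. Hence
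\begin{equation}\label{eq.transfer}
\neck(S(P))\le\cut(P),\qquad\mu(S(P))\le w(P,\sigma)/\theta .
\end{equation}

\emph{The walk finds the switches of low resistance.} Let $R(t)$ be the effective resistance between $t$ and $\sigma$ in $H$, and put $\rho=\tau/(2Ac)$. The expected commute time between $\sigma$ and $t$ is $\vol(H)R(t)$ \cite{Chandra}. So if $R(t)<\rho$, each walk visits $t$ with probability at least $1/2$. Since $|Z|\le nh$, with probability at least $23/24$ the set $F$ contains every such $t$. Assume this as well.

\emph{The other switches form pockets.} This is the main step, and it is a fact about arbitrary electrical networks.

\begin{lemma}\label{lem.cover}
Let $H$ be a connected weighted graph on $Z\cup\{\sigma\}$, let $\ell\ge1+\ln\max\{|Z|,1\}$, and let $\rho>0$. The set $U=\{t\in Z:R(t)\ge\rho\}$ can be covered by disjoint sets $P_j\subseteq Z$ with
\[
\max_jw(P_j,\sigma)\le\frac{16\,\ell}{\rho},\qquad\sum_j\cut(P_j)^2\le\frac{64\,\ell^2\vol(H)}{\rho}.
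\]
\end{lemma}
The proof is in Section~\ref{sec.cover}. Apply the lemma and put $S_j=S(P_j)$. By \eqref{eq.vol}, \eqref{eq.transfer} and the choice of $\tau$,
\[
\mu(S_j)\le\frac{32\ell A}{\tau}\le\frac1q,\qquad
\sum_j\neck(S_j)^2\le\frac{128\ell^2A^2c^2}{\tau}\le\frac{c^2}q .
\]
Since the $P_j$ are disjoint, we also have $\sum_j\neck(S_j)\le\vol(H)\le Ac$. Each neck is at most $c$, so the $S_j$ can be split greedily into at most $2A+1$ families whose necks sum to at most $c$. Each family satisfies \eqref{eq.pocket}. Therefore $\mu(\bigcup_jS_j)\le(2A+1)\Pi_f(q)$.

\emph{Prediction.} The set $Z_0=Z\setminus\bigcup_jP_j$ is contained in $F$. Define $g$ by the right side of \eqref{eq.parity} with $Z_0$ in place of $Z$. Then $g$ is constant on every group, and $g=f$ outside $\bigcup_jS_j$. If the minority label of a group has frequency $\phi$, then $g$ is wrong on at least a fraction $\phi$ of the group, while the run is wrong on an expected fraction $2\phi(1-\phi)\le2\phi$. So the conditional expected error of the run is at most $2(2A+1)\Pi_f(q)$. Using Markov's inequality once more, a run has error at most $\eta=48(2A+1)\Pi_f(q)$ with probability at least $1-3/24=7/8$.

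Call such a run good. By Hoeffding's inequality, at least three quarters of the runs are good with probability at least $1-\delta$. In that case, at each vertex where the majority is wrong, at least a quarter of all the runs are both good and wrong. The majority therefore has error at most $4\eta$.
\end{proof}

\subsection{Covering the Nodes of High Resistance}\label{sec.cover}
Cutting off each node of $U$ by a level set of its own potential does not prove Lemma~\ref{lem.cover}, because these level sets may overlap heavily. We instead let current leak to ground at all the nodes to be covered. The resulting potentials have a uniformly bounded sum, which controls the overlap.

\begin{claim}\label{claim.one}
For every nonempty $X\subseteq U$ there is a set $P\subseteq Z$ that meets $X$ and satisfies
\[
w(P,\sigma)\le\frac{16\,\ell}\rho,\qquad\cut(P)^2\le\frac{64\,\ell\vol(H)}{\rho}\cdot\frac{|P\cap X|}{|X|}.
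\]
\end{claim}
\begin{proof}
Let $\cL$ be the Laplacian of $H$ with the row and column of $\sigma$ removed, and let $\Gamma$ be the $X\times X$ block of $\cL^{-1}$. Functions on $Z$ are extended by zero at $\sigma$. Since $\Gamma(x,x)=R(x)$, the eigenvalues $\gamma_1\ge\gamma_2\ge\dots>0$ of $\Gamma$ sum to at least $\rho|X|$. As $\sum_{i\le|X|}1/i\le\ell$, some $i$ has $i\gamma_i\ge\rho|X|/\ell$. Put $\alpha=1/\gamma_i$, let $I_X$ be the diagonal projection onto $X$, and define
\[
g_x=(\cL+\alpha I_X)^{-1}\mathbf 1_{\{x\}},\qquad x\in X.
\]
By the Schur complement formula, the $X\times X$ block of $(\cL+\alpha I_X)^{-1}$ is $(\Gamma^{-1}+\alpha I)^{-1}$. It has $i$ eigenvalues that are at least $1/(2\alpha)$, so
\begin{equation}\label{eq.frob}
\sum_{x,y\in X}g_x(y)^2\ge\frac{i}{4\alpha^2}\ge\frac{\rho|X|}{4\ell\alpha}.
\end{equation}
The matrix $\cL+\alpha I_X$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Also $(\cL+\alpha I_X)\mathbf 1=w(\cdot,\sigma)+\alpha\mathbf 1_X$. Multiplying this identity by the inverse, which is symmetric, gives
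\begin{equation}\label{eq.sum}
\sum_{x\in X}g_x(y)\le\frac1\alpha\quad(y\in Z),\qquad\qquad\sum_{y\in Z}w(y,\sigma)g_x(y)\le1\quad(x\in X).
\end{equation}

Fix $x\in X$ and $a>0$, and let $u=\min\{(g_x-a)_+,a\}$. Write $\nabla$ for the difference across an edge of $H$. Since $u$ is a nondecreasing 1-Lipschitz function of $g_x$,
\[
\sum_{\rm edges}w\,(\nabla u)^2\le\sum_{\rm edges}w\,\nabla u\,\nabla g_x=u^\top\cL g_x=u(x)-\alpha\sum_{y\in X}u(y)g_x(y)\le a .
\]
An edge with $\nabla u\neq0$ has an end in $\{g_x>a\}$. By the Cauchy--Schwarz inequality,
\[
\int_a^{2a}\cut\{g_x>a'\}\,da'=\sum_{\rm edges}w\,|\nabla u|\le\sqrt{a\vol\{g_x>a\}}.
\]
Hence for some $a'\in[a,2a)$ the set $P_{x,a}=\{g_x>a'\}$ satisfies
\begin{equation}\label{eq.level}
P_{x,a}\supseteq\{g_x\ge2a\},\qquad a\cut(P_{x,a})^2\le\vol\{g_x>a\},\qquad w(P_{x,a},\sigma)\le1/a,
\end{equation}
where the last inequality comes from \eqref{eq.sum}. Choose such a set with the smallest cardinality.

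Let $a_0=\rho/(16\ell)$. We average over $x\in X$ and $a\ge a_0$. On the one hand, \eqref{eq.level} and \eqref{eq.sum} give
\[
\sum_{x\in X}\int_{a_0}^\infty a\cut(P_{x,a})^2\,da\le\sum_{x\in X}\sum_{y\in Z}\deg(y)g_x(y)\le\frac{\vol(H)}\alpha .
\]
On the other hand, using $(z^2-4a_0^2)_+\ge z^2-2a_0z$ for $z\ge0$, and then \eqref{eq.frob} and \eqref{eq.sum},
\[
\sum_{x\in X}\int_{a_0}^\infty a\,|P_{x,a}\cap X|\,da\ge\frac18\sum_{x,y\in X}\big(g_x(y)^2-4a_0^2\big)_+\ge\frac18\left(\frac{\rho|X|}{4\ell\alpha}-\frac{2a_0|X|}\alpha\right)=\frac{\rho|X|}{64\ell\alpha}.
\]
So some $P=P_{x,a}$ with $a\ge a_0$ meets $X$ and has $\cut(P)^2/|P\cap X|\le64\ell\vol(H)/(\rho|X|)$. It also has $w(P,\sigma)\le1/a_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.cover}]
Start with $X_1=U$. While $X_j$ is nonempty, let $P_j$ be given by Claim~\ref{claim.one} for $X_j$, and put $X_{j+1}=X_j\setminus P_j$. Since $\sum_j|P_j\cap X_j|/|X_j|\le\sum_{i\le|U|}1/i\le\ell$, we obtain a cover that obeys both bounds.

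To make it disjoint, use the standard inequality $\cut(P\setminus P')+\cut(P'\setminus P)\le\cut(P)+\cut(P')$. It shows that when two sets intersect, their intersection can be removed from one of them without increasing its cut. This preserves the union and both bounds, and it decreases $\sum_j|P_j|$. After finitely many such steps the sets are disjoint.
\end{proof}

\subsection{The Minimax Rate}
For a profile $\Psi$, define
\begin{equation}\label{eq.rate}
\eps_\Psi(q)=\sup_{1/q\,\le\, x\,\le\,1/\sqrt q}\ \frac{\min\{\Psi(x),1/q\}}{q\,x^2}.
\end{equation}

\begin{theorem}\label{thm.upper}
If $(G,f)\in\cI(\Psi,\beta)$ and $q\ge2/\beta$, then $\Pi_f(q)\le2\eps_\Psi(q)$. Consequently, with $O(q\log^7n\log(1/\delta))$ queries, \WW{} has error $O(\log n)\,\eps_\Psi(q)$ with probability at least $1-\delta$. If the clusters of Definition~\ref{def.class} cover only $V\setminus V_0$, then $\Pi_f(q)\le2\eps_\Psi(q)+\mu(V_0)$.
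\end{theorem}
\begin{proof}
We prove the last statement, which contains the first. Take a family satisfying \eqref{eq.pocket} and put $x_j=\neck(S_j)/c$, so that $\sum x_j\le1$ and $\sum x_j^2\le1/q$. Since $\mu(S_j)\le\beta/2$, the set $S_j$ contains at most half of each cluster. Edges within a cluster are not in $C$, so superadditivity gives $\mu(S_j\setminus V_0)\le\min\{\Psi(x_j),1/q\}$.

The sets with $x_j\ge1/q$ cover mass at most $\sum_jqx_j^2\,\eps_\Psi(q)\le\eps_\Psi(q)$ outside $V_0$. The other sets have $\Psi(x_j)\le x_jq\Psi(1/q)$, so they cover mass at most $\min\{q\Psi(1/q),1\}$ outside $V_0$. This is the value of the ratio in \eqref{eq.rate} at $x=1/q$.
\end{proof}

The next theorem shows that \eqref{eq.rate} is the true rate for every profile that is bounded below by a power of $x$.

\begin{theorem}\label{thm.lower}
\textup{(a)} Let $s\ge1$, and let $\Psi$ be a profile with $\Psi(x)\ge x^s$ on $[0,1]$. For every integer $q\ge2$ there are a bounded degree graph $G$ on $q^{O(s)}$ vertices and a random labeling $f$, with $(G,f)\in\cI(\Psi,1/3)$ always, such that every algorithm making at most $q$ queries has
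\[
\mathbb E\err(\hat f)=\Omega\big(\eps_\Psi(p)\big),\qquad\text{where }p=\Theta(q\log^3q).
\]
The degree bound and the implied constants are absolute.

\textup{(b)} Let $d>1$, let $q$ be large enough in terms of $d$, and let $1\le K\le q^{1/d}$. There are a bounded degree graph on $q^{O_d(1)}$ vertices and a random labeling in $\cI(\Psi_{K,d},1/3)$ such that every non-adaptive algorithm making at most $q$ queries has $\mathbb E\err(\hat f)=\Omega(Kq^{-1/d}/\log q)$.
\end{theorem}
The proof is in Appendix~\ref{app.lower}. We again add some remarks.

{\bf 1.} The hard graphs have $\log n=O(s\log q)$. So Theorems~\ref{thm.upper} and~\ref{thm.lower}(a) agree up to powers of $\log q$ in the budget and the error. To compare expectations, take $\delta=q^{-s}$, which is at most $\eps_\Psi(q)$. \WW{} attains the rate without knowing $\Psi$, $\beta$ or $c$.

{\bf 2.} For the profile \eqref{eq.power}, the ratio $\Psi(x)/x^2$ is nonincreasing if $d\ge2$ and increasing if $d<2$. The supremum in \eqref{eq.rate} is attained at $x=1/q$ in the first case. In the second it is attained where $\Psi(x)=1/q$, or at the nearest endpoint. Thus, for $1\le K\le q^{1/d}$,
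\[
\eps_{\Psi_{K,d}}(q)=
\begin{cases}
K^{d/(d-1)}\,q^{-1/(d-1)},& d\ge2,\\[2pt]
\min\big\{K^2q^{-2/d},\ (K^2/q)^{d/(2d-2)}\big\},&1<d<2.
\end{cases}
\]
For fixed $K$ and large $q$ the exponent is $\min\{1,d/2\}/(d-1)$. It exceeds the non-adaptive exponent $1/d$ for every $d>1$.

{\bf 3.} The two regimes have different causes. For $d\ge2$ the error comes from about $q$ small pockets along the boundary, as it does in Euclidean space. For $d<2$ and fixed $K$ it comes from one pocket at the end of a hidden tube of length about $\sqrt q$. Crossing such a tube takes a number of queries that is nearly quadratic in its length.

{\bf 4.} The lower bound is minimax over graphs and labelings, as in the parameter optimality result of \cite{DNZ}. We do not claim that \WW{} is optimal on each fixed graph.

\section{\WW{} for Nonparametric Learning}\label{sec.np}
In practice the graph is usually built from a pool of unlabeled points. We show that \WW, run on such a graph, attains the exponent that Castro and Nowak \cite{CN} proved to be optimal for Lipschitz boundary fragments under bounded noise. The exponent is not new. The point is that it follows from the general theorem, with no use of coordinates and no lattice matched to the budget.

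\subsection{Problem Set-up}
Fix an integer $d\ge2$ and constants $B\ge1$ and $\gamma>0$, and give $[0,1]^d$ the sup norm. The pool consists of $n$ independent points in a metric space, drawn as follows.
\begin{enumerate}
\item[\bf A1] The distribution is a mixture of \emph{pieces}, each of weight at least $1/B$. Piece $i$ is the image, under a $B$-bi-Lipschitz map $\varphi_i$, of a distribution on $[0,1]^d$ with density in $[1/B,B]$.
\item[\bf A2] Pieces may touch, but only along their boundaries. For $i\ne j$ and $u\in[0,1]^d$, we have $\operatorname{dist}(\varphi_i(u),\varphi_j([0,1]^d))\ge\operatorname{dist}(u,\partial[0,1]^d)/B$.
\item[\bf A3] Piece $i$ has a Bayes label $y_i$. Each pool point carries one observable label. Given the points, these labels are independent, and a point of piece $i$ has label $y_i$ with probability at least $1/2+\gamma$.
\end{enumerate}
The two sides of a Lipschitz boundary fragment that stays away from the top and bottom of the cube are an example. Let $G$ join pool points at distance at most $r$. When \WW{} asks for $f(v)$, we return the majority of the labels of the $\lceil\gamma^{-2}\ln n\rceil$ pool points nearest to $v$, breaking all ties by a fixed rule.

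\subsection{The Rate of \WW}
\begin{theorem}\label{thm.np}
Assume A1--A3. There is a constant $B_1=B_1(B,d,\gamma)$ such that the following holds whenever $B_1(\log n/n)^{1/d}\le r\le1/B_1$. With $\delta=1/n$, \WW{} uses $O(q\log^9n)$ labels, and with probability at least $1-3/n$ its output differs from the Bayes labels on a fraction
\[
O(\log n)\cdot\big(q^{-1/(d-1)}+r\big)
\]
of the pool. The implied constants depend only on $B$, $d$ and $\gamma$.
\end{theorem}
A pool of size polynomial in $q$ allows a radius for which the second term is negligible. The proof, in Appendix~\ref{app.np}, discards a thin collar of each piece and verifies Definition~\ref{def.class} for what remains.

\begin{thebibliography}{99}\small
\bibitem{Afshani} P.~Afshani, E.~Chiniforooshan, R.~Dorrigiv, A.~Farzan, M.~Mirzazadeh, N.~Simjour, H.~Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. \emph{COCOON}, 2007.
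\bibitem{AALO} V.~L. Alev, N.~Anari, L.~C. Lau, S.~Oveis Gharan. Graph clustering using effective resistance. \emph{ITCS}, 2018.
\bibitem{ACL} R.~Andersen, F.~Chung, K.~Lang. Local graph partitioning using PageRank vectors. \emph{FOCS}, 2006.
\bibitem{BB} E.~Babson, I.~Benjamini. Cut sets and normed cohomology with applications to percolation. \emph{Proc. Amer. Math. Soc.}, 1999.
\bibitem{BK} I.~Benjamini, G.~Kozma. A resistance bound via an isoperimetric inequality. \emph{Combinatorica}, 2005.
\bibitem{Bol} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 1988.
\bibitem{BL} B.~Bollob\'as, I.~Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 1991.
\bibitem{Bressan} M.~Bressan, N.~Cesa-Bianchi, T.~d'Orsi, E.~Esposito, S.~Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.
\bibitem{CN} R.~Castro, R.~Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory}, 2008.
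\bibitem{CGVZ} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, G.~Zappella. Active learning on trees and graphs. \emph{COLT}, 2010.
\bibitem{Chandra} A.~Chandra, P.~Raghavan, W.~Ruzzo, R.~Smolensky, P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity}, 1996.
\bibitem{HS2} I.~Chien, H.~Zhou, P.~Li. HS$^2$: Active learning over hypergraphs with pointwise and pairwise queries. \emph{AISTATS}, 2019.
\bibitem{Childs} A.~Childs, R.~Cleve, E.~Deotto, E.~Farhi, S.~Gutmann, D.~Spielman. Exponential algorithmic speedup by a quantum walk. \emph{STOC}, 2003.
\bibitem{CLM} V.~Cohen-Addad, S.~Lattanzi, S.~Meierhans. Algorithms and hardness for active learning on graphs. \emph{ICML}, 2025.
\bibitem{DNZ} G.~Dasarathy, R.~Nowak, X.~Zhu. S$^2$: An efficient graph based active learning algorithm with application to nonparametric classification. \emph{COLT}, 2015. arXiv:1506.08760.
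\bibitem{DH} S.~Dasgupta, D.~Hsu. Hierarchical sampling for active learning. \emph{ICML}, 2008.
\bibitem{EnGad} E.~En Gad, A.~Gadde, A.~S. Avestimehr, A.~Ortega. Active learning on weighted graphs using adaptive and non-adaptive approaches. arXiv:1605.05710, 2016.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.}, 2004.
\bibitem{GR} O.~Goldreich, D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 2002.
\bibitem{GB} A.~Guillory, J.~Bilmes. Label selection on graphs. \emph{NIPS}, 2009.
\bibitem{JMP} J.~John, S.~Meierhans, M.~Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.
\bibitem{LY} P.~Li, S.-T. Yau. On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.}, 1983.
\bibitem{Racke} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{STOC}, 2008.
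\bibitem{TG} M.~Thiessen, T.~G\"artner. Active learning of convex halfspaces on graphs. \emph{NeurIPS}, 2021.
\bibitem{Timar} \'A.~Tim\'ar. Cutsets in infinite graphs. \emph{Combin. Probab. Comput.}, 2007.
\bibitem{Galaxy} J.~Zhang, J.~Katz-Samuels, R.~Nowak. GALAXY: Graph-based active learning at the extreme. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem.tree}}\label{app.tree}
We use the deterministic form of the theorem of Fakcharoenphol, Rao and Talwar \cite{FRT}. Suppose that we are given a metric $\operatorname{dist}$ on $n$ points with nonzero distances in $[1,\Delta]$, where $\Delta\ge2$, and a set $E$ of pairs. Then one can find in polynomial time nested partitions $\mathcal P_0,\dots,\mathcal P_h$, from the singletons to the whole set, such that $h=O(\log\Delta)$, the parts of $\mathcal P_i$ have diameter $O(2^i)$, and
\[
\sum_{\{u,v\}\in E}\ \sum_{i:\,\mathcal P_i\text{ separates }u,v}2^i\le O(\log n)\sum_{\{u,v\}\in E}\operatorname{dist}(u,v).
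\]

We may assume that $G$ is connected. Otherwise we treat each component separately, extend the trees upward to a common depth, and add a common root. The new nodes and the old roots have $E_t=\emptyset$, so they contribute nothing.

Let $m=|E|$. Given a probability vector $p$ on $E$, give edge $e$ the length $1+mp(e)$. The lengths sum to $2m$. Apply the theorem to the shortest path metric with $\Delta=2m$, regard the partitions as a hierarchy, and choose the representatives arbitrarily. For each non-root $t$ fix a shortest path $\Gamma_t$ from $\pi(t)$ to the representative of its parent, and put $\operatorname{load}(e)=\sum_{t:\,e\in\Gamma_t}|E_t|$. If $t$ is a part of $\mathcal P_i$, then $\Gamma_t$ has length $O(2^i)$. Hence, for some $A_1=O(\log n)$,
\[
\sum_e(1+mp(e))\operatorname{load}(e)=\sum_t|E_t|\operatorname{length}(\Gamma_t)\le A_1m .
\]
So $z(e)=\operatorname{load}(e)/(A_1m)$ satisfies $0\le z(e)\le1$ and $\sum_ep(e)z(e)\le1/m$.

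Repeat this for $N=m\lceil\log_2(2m)\rceil$ rounds. In each round take $p(e)$ proportional to $2^{y(e)}$, where $y(e)$ is the sum of the values $z(e)$ from earlier rounds. Since $2^z\le1+z$ on $[0,1]$, a round multiplies $\sum_e2^{y(e)}$ by at most $1+1/m$. At the end, $y(e)\le\log_2m+N/(m\ln2)\le3N/m$ for all $e$. A uniformly random one of the $N$ hierarchies thus has $\mathbb E\operatorname{load}(e)\le3A_1$ for all $e$. Finally, if $t$ is a switch then $\Gamma_t$ contains an edge of $C$, and so $\sum_{t\in Z}|E_t|\le\sum_{e\in C}\operatorname{load}(e)$. \qed

\section{Proof of Theorem~\ref{thm.np}}\label{app.np}
Divide each copy of $[0,1]^d$ into cubic cells of side $1/\lceil2B/r\rceil$, and put $N=nr^d$. If $B_1$ is large, Chernoff's bound shows that with probability at least $1-1/n$ every cell receives $\Theta(N)$ points, and at least $\lceil\gamma^{-2}\ln n\rceil$. Assume this. Points in the same cell or in adjacent cells of a piece are neighbors in $G$. A ball of radius $r$ meets $O(1)$ cells, so all degrees are $O(N)$.

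Discard the cells that come within distance $Br$ of the boundary of their cube, and let $V_0$ be the set of points in them. Then $\mu(V_0)=O(r)$. The remaining cells of piece $i$ form a cubic grid, and their points form a set $V_i$ of mass $\Omega(1)$. By A2, all points within distance $r$ of $v\in V_i$ come from piece $i$. These include the points whose majority defines $f(v)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $f=y_i$ on $V_i$ for every $i$. Every cut edge then has an end in $V_0$, so $c=O(nrN)$.

Let $S\subseteq V_i$ with $|S|\le|V_i|/2$, and put $b=e(S,V_i\setminus S)$. Call a cell \emph{full} if more than half of its points are in $S$. A point on the minority side of its cell accounts for $\Omega(N)$ of the $b$ edges, so there are $O(b/N)$ such points. An adjacent pair of a full and a non-full cell accounts for $\Omega(N^2)$ of them, so there are $O(b/N^2)$ such pairs. In a $d$-dimensional cubic grid, a set of $j$ cells that is at most half of the grid has $\Omega(j^{1-1/d})$ boundary pairs \cite{BL}. Hence either the full or the non-full cells number $O((b/N^2)^{d/(d-1)})$. Writing $x=b/c$, we get
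\[
\mu(S)=\frac{\min\{|S|,|V_i\setminus S|\}}n=O\left(\frac b{nN}+\frac Nn\Big(\frac b{N^2}\Big)^{\frac d{d-1}}\right)=O\big(rx+x^{d/(d-1)}\big).
\]
The right side is a profile $\Psi$ for which $\Psi(x)/x^2$ is nonincreasing. Therefore $\eps_\Psi(q)\le q\Psi(1/q)=O(r+q^{-1/(d-1)})$. We may assume $q\ge2/\min_{i\ge 1}\mu(V_i)$, since the claim is trivial for bounded $q$. Theorems~\ref{thm.main} and~\ref{thm.upper} now bound the disagreement of the output with $f$, and $f$ equals the Bayes label outside $V_0$. Each of the $O(q\log^8n)$ queries uses $O(\log n)$ labels. \qed

\section{The Tightness of \WW}\label{app.lower}
We prove Theorem~\ref{thm.lower}. The hard graphs consist of independent copies of a gadget that hides one positive region among many negative ones. Notation introduced in this appendix is local to it.

\subsection{From Gadgets to Graphs}
A \emph{gadget} with parameters $(M,\Lambda,\Phi)$ is a simple graph together with a random labeling. The graph has one \emph{source}, $M$ \emph{targets}, and some \emph{inner} vertices, each inner vertex having degree at most 4. The labeling always satisfies the following.
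\begin{itemize}
\item The source and exactly one target $J$ are positive. The positive vertices induce a connected subgraph that contains $\Lambda$ edge-disjoint paths from the source to $J$.
\item The number of cut edges, plus the number of positive inner vertices, plus $\Lambda$, is at most $\Phi$.
\end{itemize}
For an integer $Q\ge1$, the gadget is \emph{$Q$-hard} if no algorithm making fewer than $Q$ queries names $J$ with probability greater than $2/3$.

\begin{lemma}\label{lem.assemble}
Let $\Psi$ be as in Theorem~\ref{thm.lower}(a). Suppose that a $Q$-hard gadget, an integer $N\ge6q/Q$ and a number $v>0$ satisfy
\[
v\le\min\left\{\Psi\Big(\frac\Lambda{N\Phi}\Big),\ \frac1{NM}\right\}.
\]
Then there are a bounded degree graph and a random labeling in $\cI(\Psi,1/3)$ on which every algorithm making at most $q$ queries has expected error at least $Nv/156$. The graph has $O(m^{s+1}/v)$ vertices, where $m$ is polynomial in $N$ and the size of the gadget. The same holds when both the hypothesis and the conclusion are restricted to non-adaptive algorithms.
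\end{lemma}
\begin{proof}
\emph{Construction.} Take $N$ independently labeled copies of the gadget and identify their sources. Add a negative \emph{sink}, joined by one edge to each inner vertex and by $\Lambda$ parallel edges to each target. Let $m$ be the number of vertices plus edges of this multigraph. Put $b=\lceil m^{s+1}\rceil$ and $B=\lceil4b/v\rceil$.

Replace each target by a \emph{block} of $b$ vertices, and the source and the sink by blocks of $B$ vertices. A block inherits the label of the vertex it replaces, and the edges at that vertex are attached to distinct vertices of the block. Inside each block place a bounded degree graph in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges. Such graphs exist in every size \cite{Bol}.

We have $1\le|C|=c\le\min\{N\Phi,m\}$. The target blocks contain $NMb\le B/4$ vertices in all, and there are at most $m\le B/4$ inner vertices. So $8b/v\le n\le5B/2\le13b/v$. Each label class is connected, has mass at least $2/5$, and has at most $3B/2$ vertices.

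\emph{The profile.} We take the two classes as clusters. Let $S$ be a nonempty set containing at most half of its class, and let $e\ge1$ be the number of edges from $S$ to the rest of the class. If $e\ge c$, then $\Psi(e/c)\ge1\ge\mu(S)$. So assume $e<c$.

In each block that $S$ splits, move the smaller side into or out of $S$, so that the resulting set $S'$ splits no block. The number of moved vertices is at most the number of the $e$ edges that lie inside blocks, and so it is less than $m$. Each moved vertex has at most one edge leaving its block. Hence at most $e$ edges join $S'$ to the rest of the class. Since $|S'|<3B/4+m\le B$, the set $S'$ consists of inner vertices and some number $j$ of target blocks, and $|S|\le jb+2m$.

If $j=0$, then $\mu(S)\le2m/(8b)\le m^{-s}\le\Psi(1/c)\le\Psi(e/c)$. If $j\ge1$, then $e\ge j\Lambda$, because of the paths to the source in the positive class and the edges to the sink in the negative class. Hence $\mu(S)\le3jb/n\le jv\le j\Psi(\Lambda/c)\le\Psi(e/c)$.

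\emph{The error.} From the output $\hat f$, guess in each copy the target whose block has the most positive predictions. If the guess is wrong, then $\hat f$ is wrong on at least $b/2$ vertices of that copy. Let $q_i$ be the number of queries to inner vertices and target blocks of copy $i$. The other copies can be simulated, so hardness implies that with probability at most $2/3$ we have both $q_i<Q$ and a correct guess in copy $i$. At most $q/Q\le N/6$ copies have $q_i\ge Q$. The expected number of wrong guesses is therefore at least $N/6$, and the expected error is at least $Nb/(12n)\ge Nv/156$.
\end{proof}

\subsection{A Hidden Tube}
\begin{lemma}\label{lem.tube}
There is an absolute constant $C_0\ge1$ such that for every integer $Q\ge1$ there is a $Q$-hard gadget of size $(2Q)^{O(1)}$ with $M=20Q$ and $\Phi/\Lambda\le C_0\sqrt Q\,\log_2^{3/2}(2Q)$.
\end{lemma}
\begin{proof}
Put $\Lambda=20Q^2$, $L=1+\lceil3\sqrt{Q\ln(8Q)}\rceil$ and $Y=40Q\Lambda L$.

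\emph{The graph.} Besides the source and the targets, take $Y$ vertices called \emph{stations}. Each station owns 4 \emph{ports}, and the source and each target own $2\Lambda$ ports. Let $D=O(\log 2Q)$ be the least integer such that $2^D$ is at least the number of ports. For each port $a$ take a complete binary tree of depth $D$, join its root to the owner of $a$, and assign to every other port $a'$ a distinct leaf $\lambda(a,a')$. Join $\lambda(a,a')$ to $\lambda(a',a)$. The stations and the tree vertices are the inner vertices.

\emph{The labeling.} Build a random multigraph, the \emph{tube}, with layers $0,\dots,2L$. Each of the layers $1,\dots,2L-1$ has $\Lambda$ \emph{sites}, and each site has two left slots and two right slots. Layer 0 is the source, with $2\Lambda$ right slots. Layer $2L$ is a uniformly random target $J$, with $2\Lambda$ left slots. Join the right slots of each layer to the left slots of the next by an independent uniformly random perfect matching. The tube is connected and is a union of $2\Lambda$ edge-disjoint paths from the source to $J$.

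Place the sites on stations by a uniformly random injection. At each site, at the source and at $J$, assign slots to ports by an independent uniformly random bijection. The tube now defines a partial matching of the ports. Label positive the source, $J$, the occupied stations, and, for each matched pair $a,a'$, the paths from the two roots to $\lambda(a,a')$ and $\lambda(a',a)$. All other vertices are negative. There are $O(\Lambda LD)$ positive inner vertices, and every cut edge touches one of them. So we have a gadget with $\Phi=O(\Lambda LD)$, as required.

\emph{A stronger oracle.} Let the algorithm query a port and receive the port matched to it, or the answer ``none''. One such answer determines the label of any given vertex. Treat the final guess as a query to a port of the guessed target. It suffices to show that a deterministic algorithm making $Q$ port queries is unlikely to query or receive a port of $J$. We may assume that it never queries a port of a revealed pair, or a port whose owner has already answered ``none''.

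Call a station \emph{known} once one of its ports has been received as an answer. Call a query an \emph{accident} if
\begin{enumerate}
\item[(i)] it is made at a target or an unknown station, and the answer is not ``none''; or
\item[(ii)] it is made at the source or a known station, and the answer belongs to a known station.
\end{enumerate}
Condition on a history with no accident and no port of $J$. Condition also on the layers of the known stations and on which of their ports point left. The unexposed choices remain uniform. So the next query is an accident with probability at most
\[
\max\left\{\frac1{M-Q},\ \frac{2\Lambda L}{Y-Q},\ \frac{2Q}{2\Lambda-Q}\right\}\le\frac1{19Q}.
\]
If it is not an accident, its answer is distributed as in the following \emph{ideal process}. A query at a target or an unknown station is answered ``none''. Any other query leads to the adjacent layer in the direction of the queried port. If that is layer $2L$, the process stops. If it is layer 0, the answer is a uniformly random unused port of the source. Otherwise the answer is a uniformly random port of a uniformly random station that has not yet been mentioned. Of the other three ports of this station, a uniformly random one points back and two point onward.

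The real and ideal processes can thus be coupled so that, with probability at least $1-1/19$, they agree until the ideal process stops or the queries run out. It remains to bound the probability that the ideal process reaches layer $2L$.

\emph{Exploration is diffusive.} In the ideal process the known stations form a tree rooted at the source, in which the parent of a station is the vertex from which it was reached. Call a station an \emph{anchor} if it is in layer $L$ and no proper ancestor of it is. Layer $2L$ can only be reached through an anchor. Modify the process so that queries at anchors and their descendants always produce new stations, with layers now ranging over all the integers. The two processes agree until some descendant of an anchor lands in layer $0$ or $2L$.

In the modified process, no answer depends on which ports point back at the anchors and their descendants. We may therefore draw these choices after the tree has been determined. Along the path from an anchor to any one descendant, the changes of layer $\xi_1,\dots,\xi_k\in\{-1,+1\}$, where $k\le Q$, then form a Markov chain. It starts from $\xi_0=1$ and repeats its previous value with probability $2/3$. The variables $\xi_i-\xi_{i-1}/3$ are martingale differences, each conditionally confined to an interval of length 2, and their sum is $\frac23\sum_{i=1}^k\xi_i+\frac13(\xi_k-\xi_0)$. By the Azuma--Hoeffding inequality,
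\[
\mathbb P\Big[\Big|\sum_{i=1}^k\xi_i\Big|\ge L\Big]\le2\exp\Big(-\frac{2(L-1)^2}{9Q}\Big)\le\frac1{32Q^2}.
\]
There are at most $Q$ descendants. So the algorithm names $J$ with probability at most $1/19+1/32<2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}}
(a) Put $p=24C_0^2\,q\log_2^3(24q)$. Choose $x\in[1/p,1/\sqrt p]$ at which the ratio defining $\eps_\Psi(p)$ is at least half of its supremum. Set
\[
N=\Big\lceil\frac1{2C_0px^2}\Big\rceil,\qquad Q=\Big\lceil\frac{6q}N\Big\rceil,\qquad v=\frac{\min\{\Psi(x),1/p\}}{160},
\]
and take the gadget of Lemma~\ref{lem.tube}. Since $N\le2/(px^2)\le2p$, we have $NM\le20(6q+N)\le160p$, and so $v\le1/(NM)$.

We next check that $N\Phi/\Lambda\le1/x$, which gives $v\le\Psi(\Lambda/(N\Phi))$. If $Q=1$, then $N>1$, so $N\le1/(C_0px^2)$ and $N\Phi/\Lambda\le1/(px^2)\le1/x$. If $Q\ge2$, then $Q\le12q/N$ and
\[
\frac{N\Phi}\Lambda\le C_0\sqrt{12qN}\,\log_2^{3/2}(24q)\le\frac{C_0}x\sqrt{\frac{24q}p}\,\log_2^{3/2}(24q)=\frac1x .
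\]
Lemma~\ref{lem.assemble} now gives expected error at least $Nv/156=\Omega(\eps_\Psi(p))$. Since $v\ge p^{-s}/160$ and $m=q^{O(1)}$, the graph has $q^{O(s)}$ vertices.

(b) We use a simpler gadget. Take a complete binary tree of depth $D$, with the root as source and the $M=2^D$ leaves as targets, and label a uniformly random root-to-leaf path positive. This is a gadget with $\Lambda=1$ and $\Phi=2D$. A fixed set of fewer than $M/6$ queries contains $J$ or its sibling with probability at most $1/3$. When it contains neither, the answers do not distinguish these two leaves. So the gadget is $\lceil M/6\rceil$-hard for non-adaptive algorithms.

Put $x=q^{-(d-1)/d}/K$, so that $x\ge1/q$ and $\Psi_{K,d}(x)=1/q$. Let $D_0=\lceil\log_2(36q)\rceil$ and $N=\lfloor1/(2D_0x)\rfloor$. For large $q$ we have $1\le N\le q$. Let $M$ be the least power of two that is at least $36q/N$, and put $v=1/(72q)$. Then $D\le D_0$, so $\Lambda/(N\Phi)\ge x$, and $36q\le NM\le72q$. Lemma~\ref{lem.assemble} applies with $s=d/(d-1)$ and gives expected error $\Omega(N/q)=\Omega(Kq^{-1/d}/\log q)$. \qed

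\end{document}
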